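# THE ATTAINABLE EFFICIENCY BOUND FOR CAUSAL ATTRIBUTION FROM VIDEO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To attribute an outcome in a video to an action, one needs the probability of that outcome under a different action. Anonymous (2026) estimate a local average of this probability. They prove asymptotic normality, with the variance that is efficient when the data law is unrestricted. Their assumption of a sufficient scene representation does restrict the law, so a smaller variance may be possible. We determine exactly how much smaller, when the nuisance functions come from black-box learners with given $L_2$ errors. The optimal variance is the efficiency bound of the restricted model plus up to four explicit terms. Each term can be removed if and only if one product of nuisance errors is $o(n^{-1/2})$. At the usual $o(n^{-1/4})$ rates, our estimator improves the earlier variance by a factor that can be exponential in the number of actions. For all error rates strictly between $n^{-1/2}$ and $1$, we also find the local minimax length of an equal-tailed confidence interval, with its exact constant. This includes the rates at which root-$n$ inference is impossible.

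## 1 INTRODUCTION

A home camera records a person pressing a switch, and a lamp comes on. Whether the lamp would have come on anyway must be learned from other recordings of the room. Anonymous (2026) do this by averaging over videos with a similar first frame. They assume that a representation of the frame contains everything that influences actions and outcomes. The power indicator on the lamp belongs to this representation, for instance, while the pattern on the rug does not.

The rug still affects how similar two frames look, so it adds noise to the average. Given the representation, this noise is independent of the actions and the outcome. An estimator can use that independence to lower its variance. To do so, it must fit regressions on the representation, and their errors create bias. The question is how much variance can be removed with fits of a given accuracy.

Three lines of work bear on this question. Efficiency theory gives the best variance when nuisance errors are negligible (Bickel et al., 1993; Rotnitzky & Smucler, 2020). Structure-agnostic minimax theory allows large errors, but determines the risk only up to a constant factor (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024; Gu, 2026; Hu & Simchi-Levi, 2026). It therefore cannot rank root-$n$ estimators. Bias-aware inference gives sharp constants when the uncertainty is a prescribed convex set (Donoho, 1994; Armstrong & Kolesár, 2018; 2021). A conditional independence model with unknown nuisances is not convex.

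This paper proves three results.

- We construct estimators whose variance is below that in the main theorem of Anonymous (2026), and estimators that stay root-$n$ normal when its rate condition fails (Thm. 2(i)).
- We give the necessary and sufficient condition for root-$n$ normality, and the smallest attainable variance as a function of the nuisance errors (Thm. 2(ii)).
- We find the exact minimax length of an equal-tailed interval above, at and below the root-$n$ threshold, and attain it from data (Thm. 3). To our knowledge, earlier structure-agnostic bounds do not determine this constant, even for the ordinary probability of necessity.

## 2 PRELIMINARIES

A video is a tuple $(Y,A,\bar{\mathbf A},V)$ of a binary outcome, a target action, $d$ other actions and the first frame. The actions are discrete. The representation $Z=g(V)$ is Euclidean, and $g$ is known. Fix the evidence $(y,a,\bar{\mathbf a},v)$, an alternative $a'\ne a$, and a bounded kernel $K_h\ge0$. Put $K=K_h(V-v)/\sup K_h$. Any $[0,1]$-valued function of $V$ may take the place of $K$. Define

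$$I=\mathbb I\{A=a,\bar{\mathbf A}=\bar{\mathbf a}\},\qquad J=\mathbb I\{A=a',\bar{\mathbf A}=\bar{\mathbf a}\},\qquad F=I\,\mathbb I\{Y=y\}.$$

The target is $\psi=\mathbb E[KFY_{a'}]/D$, where $Y_{a'}$ is a potential outcome and $D=\mathbb E[KF]>0$. We use the assumptions of Anonymous (2026).

**Assumption 1** (Consistency). $Y=Y_A$.

**Assumption 2** (Positivity). Each value of $A$ has positive probability given $(\bar{\mathbf A},V)$.

**Assumption 3** (No unmeasured confounding). The vector of potential outcomes is independent of $A$ given $(\bar{\mathbf A},V)$.

**Assumption 4** (Independent potential outcomes). Any two distinct potential outcomes are independent given $(\bar{\mathbf A},V)$.

**Assumption 5** (Sufficient representation). $(Y_{\tilde a},A,\bar{\mathbf A})\perp\!\!\!\perp V\mid Z$ for each action $\tilde a$.

Under these assumptions, their Proposition 2 identifies the target as

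$$\psi=\mathbb E[KF\mu(Z)]/D,\qquad \mu(Z)=\mathbb E[Y\mid J=1,Z].\tag{1}$$

Ass. 1 and 5 also restrict the observed data:

$$(Y,A,\bar{\mathbf A})\perp\!\!\!\perp V\mid Z.\tag{2}$$

Conversely, a law satisfying Ass. 2 and Eq. (2) is compatible with all five assumptions. To see this, draw the $Y_{\tilde a}$ independently given $(A,\bar{\mathbf A},V)$, with means $\mathbb E[Y\mid A=\tilde a,\bar{\mathbf A},Z]$.

**Nuisance functions.** The scene weight is $r(Z)=\mathbb E[K\mid Z]$, and $\sigma^2(Z)=\operatorname{Var}(K\mid Z)$. Four probabilities $e,\pi,\eta,\mu$ describe the actions and the outcome. We use their names as indices, $\mathcal K=\{e,\pi,\eta,\mu\}$, and define them by $\theta_k(Z)=\Pr(B_k=1\mid N_k=1,Z)$ with the indicators below. The last column lists coefficients used in Sec. 4.

| $k$ | $N_k$ | $B_k$ | $p_k=\mathbb E[N_k\mid Z]$ | $c_k$ |
|---|---|---|---|---|
| $e$ | $1$ | $I+J$ | $1$ | $\pi\eta(\mu-\psi)$ |
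| $\pi$ | $I+J$ | $I$ | $e$ | $\eta(\mu-\psi)$ |
| $\eta$ | $I$ | $F$ | $e\pi$ | $\mu-\psi$ |
| $\mu$ | $J$ | $JY$ | $e(1-\pi)$ | $w:=\eta\pi/(1-\pi)$ |

Write $\theta=(r,e,\pi,\eta,\mu)$ and

$$R_k=B_k-N_k\theta_k,\qquad u_k=\theta_k(1-\theta_k),\qquad \omega=\mathbb E[F\mid Z]=p_\mu w,\qquad m=\omega(\mu-\psi).$$

Given $Z$, the residuals $R_k$ are centred and uncorrelated, with variances $p_ku_k$. The index $k$ ranges over $\mathcal K$, and $j$ ranges over $\{r\}\cup\mathcal K$. If $I+J\equiv1$, the index $e$ is deleted throughout.

## 3 BENCHMARK

We first recall the existing guarantee, and then define the standard against which we measure estimators.

### 3.1 LIMITATIONS OF THE EXISTING BOUND

Let $f=rw$. Theorem 5 of Anonymous (2026) assumes bounded, consistent, cross-fitted nuisance estimates with

$$\|\hat\mu-\mu\|_2\,\|\hat f-f\|_2=o_p(n^{-1/2}).\tag{3}$$

It shows that their one-step estimator is root-$n$ normal with variance

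$$\tau_h^2=D^{-2}\,\mathbb E\big[\{KF(\mu-\psi)+fR_\mu\}^2\big].$$

This is the efficiency bound for Eq. (1) among all laws, including those that violate Eq. (2). It need not be optimal under the theorem's own assumptions. In addition, Eq. (3) involves an estimate of $r$, and the authors note that their implemented proxy is not known to be consistent. The theorem gives no inference when Eq. (3) fails.

### 3.2 BENCHMARK CONSTRUCTION

Fix a law $P$ that satisfies Ass. 1–5 and has $e,\pi,\eta,\mu\in[2\zeta,1-2\zeta]$ for a known $\zeta>0$. Unprimed quantities refer to $P$. The $n$ videos are i.i.d. from a nearby law $P'=P'_n$, whose quantities carry primes. They are split into a fixed number of folds of nearly equal size. For fold $\ell$, a learner supplies $\hat\theta_\ell$ without using that fold. It has $\hat r\in[0,1]$ and its other entries in $[\zeta,1-\zeta]$. Let $\epsilon_j=\epsilon_{j,n}>0$ be five radii that tend to zero.

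**Definition 1.** A sequence of laws and fits is *admissible* if $P'$ satisfies Ass. 1–5, $\|dP'/dP-1\|_\infty\to0$, and with probability tending to one

$$\|\hat\theta_{j,\ell}-\theta'_j\|_{L_2(P')}\le\epsilon_j\quad\text{for all }j,\ell.$$

It is *strongly admissible* if also $\|\hat\theta_\ell-\theta'\|_\infty=o_p(1)$, at any rate.

Supremum norms are essential suprema under $P$. The choice $P'=P$ is the setting of Sec. 3.1. Requiring a guarantee along every sequence gives a local version of the structure-agnostic model of Balakrishnan et al. (2023). A procedure may use the videos, the fits and the radii.

**Definition 2.** Fix $\alpha\in(0,1/2)$ and let $q=\Phi^{-1}(1-\alpha)$. Intervals $[L_n,U_n]$ are *valid* if $\limsup\Pr(\psi'<L_n)\le\alpha$ and $\limsup\Pr(\psi'>U_n)\le\alpha$ along every strongly admissible sequence.

Only the lower bounds use the next assumption.

**Assumption 6** (Nonparametric regime). The law of $Z$ has no atoms, and $\sqrt n\,\epsilon_j\to\infty$ for every $j$.

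## 4 METHODOLOGY

Sec. 4.1 describes a family of influence functions. Sec. 4.2 finds the best member that allows a centred normal limit. Sec. 4.3 treats arbitrary radii by trading variance against bias.

### 4.1 INFLUENCE FUNCTIONS

By Eq. (2), each product $(K-r)R_k$ has mean zero and can serve as a control variate. Put $H=F(\mu-\psi)+wR_\mu$. For bounded functions $\beta=(\beta_k)$ of $Z$, define

$$\phi_\beta=\frac1D\Big\{KH-(K-r)\sum_k\beta_kR_k\Big\},\qquad \|\beta\|_\sigma^2=\frac1{D^2}\sum_k\mathbb E[\sigma^2p_ku_k\beta_k^2].$$

**Proposition 1** (Variance decomposition). *The efficient influence function under Eq. (2) is*

$$\phi_*=\phi_c=D^{-1}\Big\{Km+r\sum_kc_kR_k\Big\}.$$

*Its variance $\tau_*^2$ is positive, and*

$$\tau^2(\beta):=\mathbb E[\phi_\beta^2]=\tau_*^2+\|\beta-c\|_\sigma^2.\tag{4}$$

*With $\Delta_k=D^{-2}\mathbb E[\sigma^2p_ku_kc_k^2]$, we have $\tau_h^2=\tau_*^2+\Delta_e+\Delta_\pi+\Delta_\eta$.*

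This is a standard tangent space projection, carried out in Sec. B. The rest of the paper determines when the smaller variances can be reached.

### 4.2 EFFICIENT ESTIMATOR

In each fold, reserve $\lceil\sqrt n\rceil$ videos for tuning and use the others for evaluation. Let $\tilde D_\ell$ be the tuning average of $KF$. Let $\tilde\psi_\ell$ be the tuning average of $KF\hat\mu_\ell$, divided by $\tilde D_\ell$. Hats denote plug-in values based on $\hat\theta_\ell$ and $\tilde\psi_\ell$. Let $\mathbb P_n$ average over all evaluation videos, each with the fits of its own fold. Given weights $\hat\beta_\ell$, set

$$\hat\psi=\frac1{\hat D}\,\mathbb P_n\Big[K(F\hat\mu+\hat w\hat R_\mu)-(K-\hat r)\sum_k\hat\beta_k\hat R_k\Big],\qquad \hat D=\mathbb P_n[KF].\tag{5}$$

Ratios with a zero denominator are set to zero. For $\mathcal T\subseteq\mathcal K$, let $\hat\psi_{\mathcal T}$ use $\hat\beta_k=\hat c_k\mathbb I\{k\in\mathcal T\}$. Apart from the tuning videos, $\hat\psi_{\{\mu\}}$ is the estimator of Anonymous (2026).

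**Theorem 2** (The attainable efficiency bound). *Consider the condition*

$$\epsilon_\mu(\epsilon_\pi+\epsilon_\eta)=o(n^{-1/2}).\tag{6}$$

*(i) Suppose Eq. (6) holds and $\epsilon_r\epsilon_k=o(n^{-1/2})$ for all $k\in\mathcal T$. Along every admissible sequence,*

$$\sqrt n(\hat\psi_{\mathcal T}-\psi')\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \tau_*^2+\sum_{k\notin\mathcal T}\Delta_k\Big),$$

*and this variance can be estimated consistently. If $\mu\in\mathcal T$, the product conditions involving $\epsilon_\mu$ may be replaced by Eq. (3) under $P'$, with $\hat f=\hat r\hat w$.*

*(ii) Suppose Ass. 6 holds and the limits $\kappa_k=\lim\sqrt n\,\epsilon_r\epsilon_k\in[0,\infty]$ exist. If an estimator $\check\psi$ satisfies $\sqrt n(\check\psi-\psi')\xrightarrow{\mathcal D}\mathcal N(0,\tau^2)$ along every strongly admissible sequence, then Eq. (6) holds and*

$$\tau^2\ \ge\ \tau_*^2+\sum_{k:\,\kappa_k>0}\Delta_k.\tag{7}$$

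*The estimator $\hat\psi_{\mathcal T}$ with $\mathcal T=\{k:\kappa_k=0\}$ attains this bound.*

Secs. C and F prove the two parts. If all five errors are $o(n^{-1/4})$, the theorem lowers the variance from $\tau_h^2$ to $\tau_*^2$. If every $\Delta_k$ is positive and $\kappa_\mu=0$, then $\tau_h^2$ is optimal only when $\kappa_e,\kappa_\pi,\kappa_\eta$ are all positive.

At the other extreme, $\hat\psi_\emptyset$ needs no fit of $r$ or $e$. Under Ass. 6 it is optimal when nothing is known about $r$, because part (ii) then applies with $\epsilon_r\to0$ arbitrarily slowly.

The reason for Eq. (7) is that errors in $r$ and $\theta_k$ can be correlated on a scale too fine for the sample to resolve. The videos then look as if Eq. (2) failed by an amount $\epsilon_r\epsilon_k$, although it holds exactly.

### 4.3 ADAPTING THE ESTIMATOR TO SLOW RATES

Let $\delta\in\mathbb R^5$ stand for the nuisance errors at a scene $z$. To second order, the bias of Eq. (5) is $-D^{-1}$ times the average of

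$$Q_\beta(z;\delta)=\delta_\mu(G_\pi\delta_\pi+G_\eta\delta_\eta)+\delta_r\sum_k\beta_kp_k\delta_k,\qquad G_\pi=\frac{re\eta}{1-\pi},\quad G_\eta=re\pi.$$

Define the bias allowances

$$b^\pm(\beta)=\min\Big\{\sum_jt_j\epsilon_j^2:\ t\in[0,\infty)^5,\ \ \pm Q_\beta(z;\delta)\le\sum_jt_j\delta_j^2\ \text{ for all }\delta\text{ and a.e. }z\Big\},\tag{8}$$

and the half-lengths

$$\mathcal L_n(\beta)=\frac{b^+(\beta)+b^-(\beta)}{2D}+\frac{q\,\tau(\beta)}{\sqrt n},\qquad \mathcal L_n^*=\inf_\beta\mathcal L_n(\beta).\tag{9}$$

Lemma 5 shows that $\mathcal L_n^*$ has the order of $\rho_n:=n^{-1/2}+\epsilon_\mu(\epsilon_\pi+\epsilon_\eta)$. We minimise an empirical version of Eq. (9) in each fold.

**Cells.** Take the first $\nu=\lceil\log n\rceil$ tuning scenes $z_1,\dots,z_\nu$ as anchors. Assign each $z$ to the first anchor that minimises $|\hat\theta(z)-\hat\theta(z_i)|$. A candidate $\beta$ takes one value $\beta^{(i)}\in[-M,M]^4$ on each cell, where $M=2\zeta^{-3}$.

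**Weights.** Define $\hat b^\pm(\beta)$ by Eq. (8), imposing the inequality only at the anchors $z_i$, with fitted coefficients and weights $\beta^{(i)}$. Let $\hat\tau(\beta)$ be the root mean square of the plug-in $\phi_\beta$ over the remaining tuning videos, with $\tilde D_\ell$ in place of $D$. Choose $\hat\beta_\ell$ to minimise

$$\hat{\mathcal L}(\beta)=\frac{\hat b^+(\beta)+\hat b^-(\beta)}{2\tilde D_\ell}+\frac{q\,\hat\tau(\beta)}{\sqrt n}.$$

This is a semidefinite program with $O(\log n)$ variables.

**Interval.** Let $\lambda_\ell$ be the share of evaluation videos in fold $\ell$. Let $\bar b^\pm$ and $\bar\tau$ be the $\lambda_\ell$-weighted averages of $\hat b^\pm(\hat\beta_\ell)$ and $\hat\tau(\hat\beta_\ell)$. For a fixed $\gamma>0$, report

$$\Big[\hat\psi-(1+\gamma)\frac{\bar b^-}{\hat D}-\frac{q\bar\tau}{\sqrt n},\ \ \hat\psi+(1+\gamma)\frac{\bar b^+}{\hat D}+\frac{q\bar\tau}{\sqrt n}\Big].\tag{10}$$

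**Theorem 3** (Exact minimax length). *Let the radii tend to zero at arbitrary rates.*

*(i) For every $\gamma>0$, the interval in Eq. (10) is valid. Its length is at most $2\{1+\gamma+o_p(1)\}\mathcal L_n^*$ along every strongly admissible sequence.*

*(ii) Suppose Ass. 6 holds, and let $l_n$ be nonrandom. If valid intervals have length at most $2l_n$ with probability tending to one along every strongly admissible sequence, then $\liminf l_n/\mathcal L_n^*\ge1$.*

Secs. D and E contain the proof. The interval in part (i) does not use $P$. The lower bound holds even for procedures that know $P$.

## 5 EXAMPLES

**Size of the variance reduction.** Let $W=\mathbb E[r^2\{\omega(\mu-\psi)^2+p_\mu u_\mu w^2\}]$. Conditioning on $Z$ gives

$$D^2\tau_h^2=W+\mathbb E[\sigma^2\omega(\mu-\psi)^2],\qquad D^2\tau_*^2=W+\mathbb E[\sigma^2\omega^2(\mu-\psi)^2].$$

The improvement is thus strict unless $\sigma(\mu-\psi)=0$ almost surely.

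For a concrete case, let $V$ be uniform on $[0,1]^{d_V}$, with first coordinate $Z$. Let $K$ indicate a subcube of side $h<1$, on which $\mu$ is not constant. Let all actions be independent fair coins, and let $\eta=1/2$. Then $\omega=2^{-(d+2)}$. Wherever $r>0$, we have $r=h^{d_V-1}$ and $\sigma^2=r(1-r)$. Hence $\tau_h^2/\tau_*^2\to2^{d+2}$ as the frame dimension $d_V$ grows.

**A slowly learned scene weight.** Take $\epsilon_r=n^{-1/5}$, $\epsilon_\mu=n^{-1/4}$, and the other radii equal to $n^{-1/3}$. These rates do not ensure Eq. (3). Root-$n$ normality is still possible, and the optimal variance is $\tau_*^2+\Delta_\mu$.

**A critical rate.** Suppose $\sqrt n\,\epsilon_r\epsilon_\mu\to\kappa\in(0,\infty)$, while Eq. (6) holds and $\kappa_e=\kappa_\pi=\kappa_\eta=0$. Lemma 5 gives $b^\pm(\beta)=\epsilon_r\epsilon_\mu\|\beta_\mu p_\mu\|_\infty+o(n^{-1/2})$ uniformly over $|\beta_k|\le M$. Therefore

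$$\sqrt n\,\mathcal L_n^*\to\min_{t\ge0}\bigg\{\frac{\kappa t}D+q\Big(\tau_*^2+\frac1{D^2}\mathbb E\Big[\frac{\sigma^2u_\mu}{p_\mu}(\omega-t)_+^2\Big]\Big)^{1/2}\bigg\}.$$

The optimal weight on the outcome residual is $w\{\lambda r+(1-\lambda)K\}$, with $\lambda=\min(1,t/\omega)$. It uses the scene weight where the observed evidence is rare, and moves toward the raw kernel elsewhere.

**Rates below root-$n$.** If $\sqrt n\rho_n\to\infty$ or $\sigma\equiv0$, Lemma 5(b) gives $\mathcal L_n^*\sim\mathcal L_n(0)$. For $\beta=0$, the constraint in Eq. (8) reads $G_\pi^2/t_\pi+G_\eta^2/t_\eta\le4t_\mu$. Hence

$$b^\pm(0)=\epsilon_\mu\min_{0<\lambda<1}\bigg\|\frac{\epsilon_\pi^2G_\pi^2}{\lambda}+\frac{\epsilon_\eta^2G_\eta^2}{1-\lambda}\bigg\|_\infty^{1/2}.$$

The case $K\equiv1$ covers the probabilities of necessity and sufficiency under the conditional independence assumption of Tian & Wu (2025).

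## 6 CONCLUSION

A sufficient representation lowers the efficiency bound for localized attribution. With black-box nuisance fits, the gain splits into four parts, and each has its own sharp rate condition. One convex program gives the optimal equal-tailed interval whether or not these conditions hold.

## 7 LIMITATIONS AND FUTURE WORK

As in Anonymous (2026), the bandwidth and the representation are fixed. The analyst must supply the rate conditions in Thm. 2 and the radii in Thm. 3. The exact constant in Thm. 3 assumes uniformly consistent fits and concerns intervals that control each tail separately. Our lower bounds do not exclude gains from further structure, such as smoothness. We report no experiments.

## A RELATED WORK

**Efficiency under restrictions.** Conditional independences are known to lower efficiency bounds (Hahn, 2004; Rotnitzky & Smucler, 2020). They are an instance of overidentification (Chen & Santos, 2018). Our control variates are weighted versions of the residual products of Shah & Peters (2020). The score of $\hat\psi_\emptyset$ is that of Anonymous (2026) with the whole frame as the representation. Lemma 4 uses the cross-fitting argument of Chernozhukov et al. (2018). Ritov & Bickel (1990) showed that an information bound can be unattainable. Thm. 2 computes the bound that replaces it in the present model.

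**Black-box nuisances.** Balakrishnan et al. (2023) and Jin & Syrgkanis (2024) prove that products of errors are unavoidable for related functionals. The necessity of Eq. (6) is in the same spirit, whereas Eq. (7) and Thm. 3 concern constants. Gu et al. (2026), Gu (2026) and Hu & Simchi-Levi (2026) refine the rates when hypothesis classes are also supplied. Liu et al. (2026) study admissibility. Random signs on fine cells are a classical device for lower bounds (Robins & Ritov, 1997; Robins et al., 2009). Shah & Peters (2020) show that conditionally independent laws can imitate dependent ones.

**Bias-aware inference.** Controlling each tail separately, and the resulting clipped scores, go back to Huber (1968). The duality between linear estimators and least favourable pairs follows Donoho (1994) and Armstrong & Kolesár (2018; 2021). Polyanskiy & Wu (2019) develop it for mixtures, up to constant factors. Our addition is to identify the convex set that black-box errors generate under Eq. (2), and to show that it yields the exact constant.

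## B PROOF OF PROP. 1

The identity $F-\omega=R_\eta+\eta R_\pi+\pi\eta R_e$ gives $H=m+\sum_kc_kR_k$. This yields the formula for $\phi_c$, and

$$\phi_\beta=\phi_*+D^{-1}(K-r)\sum_k(c_k-\beta_k)R_k.\tag{11}$$

By Eq. (2), $(K-r)R_k$ has conditional mean zero given $V$, and also given $(Y,A,\bar{\mathbf A},Z)$. The last term of Eq. (11) is thus orthogonal to every sum of a function of $V$ and a function of $(Y,A,\bar{\mathbf A},Z)$. The centred sums of this form make up the tangent space of the model in Eq. (2). They include $\phi_*$, because $\mathbb E[Km]=\mathbb E[rm]=0$ by Eq. (1). Moreover,

$$\mathbb E[(K-r)^2R_kR_{k'}\mid Z]=\sigma^2p_ku_k\,\mathbb I\{k=k'\}.\tag{12}$$

This proves Eq. (4).

By Proposition 4 of Anonymous (2026), $D^{-1}\{KF(\mu-\psi)+fR_\mu\}$ is an influence function. It equals $\phi_\beta$ for $\beta=(0,0,0,w)$. Its projection on the tangent space is therefore $\phi_*$, and its variance is as stated. Finally, $D^2\tau_*^2\ge\mathbb E[r^2p_\mu u_\mu w^2]>0$. ∎

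## C PROOF OF THM. 2(i)

Expectations of fitted functions are taken over a fresh video. Since $dP'/dP\to1$ uniformly, we have $\|\theta'-\theta\|_\infty\to0$ and $\psi'\to\psi$. Conditional Chebyshev inequalities show that $\hat D$ and $\tilde D_\ell$ tend to $D$, and $\tilde\psi_\ell$ tends to $\psi$, in probability.

**Lemma 4** (Expansion). *Consider an admissible sequence. Let $\hat\beta_\ell$ be bounded by a constant and computed without the evaluation videos of fold $\ell$. With $\delta=\theta'-\hat\theta_\ell$, put*

$$\mathcal E_\ell=\mathbb E'\Big[r'p'_\mu(w'-\hat w)\delta_\mu+\delta_r\sum_k\hat\beta_kp'_k\delta_k\Big].\tag{13}$$

*Then $\hat\psi-\psi'=S_n-\hat D^{-1}\sum_\ell\lambda_\ell\mathcal E_\ell$, with $S_n=O_p(n^{-1/2})$.*

*Suppose also that $\|\hat\beta_\ell-\beta_n\|_\sigma=o_p(1)$ for all $\ell$, where $\beta_n$ is nonrandom and uniformly bounded. Then $\sqrt nS_n/\tau(\beta_n)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

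*Proof.* Let

$$\hat U_\ell=K\{F(\hat\mu-\psi')+\hat w\hat R_\mu\}-(K-\hat r)\sum_k\hat\beta_k\hat R_k,$$

so that $\hat D(\hat\psi-\psi')=\mathbb P_n\hat U$ when $\hat D>0$. We have $\mathbb E'[\hat R_k\mid Z]=p'_k\delta_k$ and $\omega'=p'_\mu w'$. With Eq. (2), these give

$$\mathbb E'[\hat U_\ell\mid Z]=r'm'-r'p'_\mu(w'-\hat w)\delta_\mu-\delta_r\sum_k\hat\beta_kp'_k\delta_k.$$

Since $\mathbb E'[r'm']=0$, it follows that

$$\mathbb E'[\hat U_\ell]=-\mathcal E_\ell.\tag{14}$$

Thus $S_n=\hat D^{-1}\sum_\ell\lambda_\ell(\mathbb P_{n,\ell}-P')\hat U_\ell$, where $\mathbb P_{n,\ell}$ averages over the evaluation videos of fold $\ell$. Each $\hat U_\ell$ is bounded and is fixed given the other videos. Chebyshev's inequality gives $S_n=O_p(n^{-1/2})$.

Now impose the additional condition. The score is Lipschitz in the nuisances, and $\|\phi_{\hat\beta_\ell}-\phi_{\beta_n}\|_{L_2(P)}=\|\hat\beta_\ell-\beta_n\|_\sigma$ by Eq. (12). Hence $\|\hat U_\ell-D\phi_{\beta_n}\|_{L_2(P')}=o_p(1)$. Applying the conditional Chebyshev inequality to this difference gives

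$$S_n=(\mathbb P_n-P')\phi_{\beta_n}+o_p(n^{-1/2}).$$

There are $n-o(n)$ bounded summands. Their variance is $\tau^2(\beta_n)+o(1)$, and $\tau(\beta_n)\ge\tau_*>0$. Lindeberg's theorem completes the proof. ∎

For $\hat\psi_{\mathcal T}$, the lemma applies with $\beta_{n,k}=c_k\mathbb I\{k\in\mathcal T\}$. By Cauchy–Schwarz, with probability tending to one,

$$|\mathcal E_\ell|\le C\Big\{\epsilon_\mu(\epsilon_\pi+\epsilon_\eta)+\epsilon_r\sum_{k\in\mathcal T}\epsilon_k\Big\}=o(n^{-1/2}).$$

Eq. (4) gives the limiting variance. It is estimated by $\mathbb P_n[\hat U^2]/\hat D^2$, with $\hat\psi$ in place of $\psi'$. Consistency follows from the $L_2$ convergence above, the conditional Markov inequality and the law of large numbers.

If $\mu\in\mathcal T$, the two terms of Eq. (13) that contain $\delta_\mu$ sum to $\mathbb E'[p'_\mu(f'-\hat r\hat w)\delta_\mu]$. Eq. (3) makes this $o_p(n^{-1/2})$. ∎

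## D PROOF OF THM. 3(i)

### D.1 Properties of the bias allowance

Let $\mathcal Q$ be a bounded set of forms $\sum_{j<j'}a_{jj'}\delta_j\delta_{j'}$ on $\mathbb R^5$, and put $A_{jj'}=\sup_{\mathcal Q}|a_{jj'}|$. Let $b(\mathcal Q)$ be the minimum of $\sum_jt_j\epsilon_j^2$ over those $t\ge0$ for which $\sum_jt_j\delta_j^2$ dominates every form in $\mathcal Q$. Thus $b^\pm(\beta)$ is the value of $b$ on the essential range of $\pm Q_\beta(Z;\cdot)$.

**Lemma 5.**

*(a) $\max A_{jj'}\epsilon_j\epsilon_{j'}\le b(\mathcal Q)\le\sum A_{jj'}\epsilon_j\epsilon_{j'}$.*

*(b) Neither $b(\mathcal Q)$ nor the $A_{jj'}$ change if we add the forms obtained by deleting all terms in $\delta_r$, or pass to the closed convex hull. In particular, $b^\pm(\beta)\ge b^\pm(0)$.*

*(c) If each form in $\tilde{\mathcal Q}$ has coefficients within $E_{jj'}$ of those of a form in $\mathcal Q$, then $b(\tilde{\mathcal Q})\le b(\mathcal Q)+\sum E_{jj'}\epsilon_j\epsilon_{j'}$. For $E_{jj'}=\varsigma A_{jj'}$, this is at most $(1+10\varsigma)b(\mathcal Q)$.*

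*(d) $\mathcal L_n^*\asymp\rho_n$, and the infimum in Eq. (9) may be restricted to $|\beta_k|\le M$.*

*Proof.* Restricting $\delta$ to two coordinates shows that a feasible $t$ has $4t_jt_{j'}\ge A_{jj'}^2$. This gives the lower bound in (a). The inequality

$$|\delta_j\delta_{j'}|\le\tfrac12\epsilon_j\epsilon_{j'}\big(\delta_j^2/\epsilon_j^2+\delta_{j'}^2/\epsilon_{j'}^2\big)$$

gives the upper bound in (a) and the first claim of (c). The second claim follows from (a), as there are ten pairs. For (b), set $\delta_r=0$ in the constraint, and note that the constraint is closed and linear in the form.

For (d), the choice $\beta=0$ and (a) give $\mathcal L_n^*=O(\rho_n)$. The reverse bound follows from $\tau(\beta)\ge\tau_*$ and (a), since $D>0$ makes $G_\pi$ and $G_\eta$ nonzero.

Next, let $|x|_z^2=\sum_kp_k(z)u_k(z)x_k^2$. We have $\zeta^4\le p_ku_k\le1/4$ and $|c_k|\le1/\zeta$, so $|c|_z\le1/\zeta$. If some $|\beta_k(z)|>M$, then $|\beta|_z>2/\zeta$, and hence $|\beta-c|_z>|c|_z$. Setting $\beta(z)=0$ at these points does not raise $\tau(\beta)$. By (b), it does not raise $b^\pm(\beta)$ either. ∎

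### D.2 Length and coverage

Fix a strongly admissible sequence and a fold. Choose nonrandom $\beta_n$, bounded by $M$, with $\mathcal L_n(\beta_n)/\mathcal L_n^*\to1$.

**Step 1 (the cells are small).** Cover $[0,1]^5$ by finitely many cubes of any fixed side. With probability tending to one, each cube that has positive probability under $\theta(Z)$ contains some $\theta(z_i)$. The anchors are independent of the fits, and $\|\hat\theta-\theta\|_\infty=o_p(1)$. Writing $i(z)$ for the cell of $z$, we obtain

$$\max_i|\hat\theta(z_i)-\theta(z_i)|+\operatorname*{ess\,sup}_z|\theta(z)-\hat\theta(z_{i(z)})|=o_p(1).\tag{15}$$

**Step 2 (the anchors control the bias).** For a candidate $\beta$, let $\mathcal Q$ be the set of its $\nu$ fitted anchor forms. By Eq. (15), $A_{\mu\pi}$ and $A_{\mu\eta}$ are bounded away from zero with probability tending to one. Also $\hat p_k\ge\zeta^2$. So the coefficients of $Q_\beta(z;\cdot)$ are within $o_p(1)A_{jj'}$ of those at the anchor $z_{i(z)}$, uniformly in $\beta$ and $z$.

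The same holds for the integrand of Eq. (13), once the mean value theorem writes $w'-\hat w$ as a combination of $\delta_\pi$ and $\delta_\eta$. Apply Lemma 5(c), and in the second case integrate the pointwise inequality under $P'$. This gives

$$b^\pm(\hat\beta)\le\{1+o_p(1)\}\hat b^\pm(\hat\beta),\qquad \pm\mathcal E_\ell\le\{1+o_p(1)\}\hat b^\pm(\hat\beta).\tag{16}$$

**Step 3 (some candidate is nearly optimal).** On each cell, let $\bar\beta$ be the average of $\beta_n$ under the measure $\sigma^2dP$. Set $\bar\beta=0$ on cells of measure zero. Let $\mathcal Q$ now be the essential range of $Q_{\beta_n}$, enlarged as in Lemma 5(b).

On a cell of positive measure, the anchor form of $\bar\beta$ is within $o_p(1)A_{jj'}$ of the cell average of $Q_{\beta_n}$. On any other cell, it is within the same distance of $Q_0(z_i;\cdot)$. Both forms lie in $\mathcal Q$ almost surely. Lemma 5(c) gives

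$$\hat b^\pm(\bar\beta)\le\{1+o_p(1)\}b^\pm(\beta_n).$$

By Eq. (15), $c_k$ and $p_ku_k$ are constant on each cell up to $o_p(1)$. Jensen's inequality and Eq. (4) then give $\tau(\bar\beta)\le\tau(\beta_n)+o_p(1)$.

**Step 4 (length).** On the tuning videos, the plug-in score differs from $\phi_\beta$ by $o_p(1)$, uniformly over candidates. The empirical mean of $\phi_\beta^2$ is a quadratic polynomial in the $\beta^{(i)}$ with $O(\nu)$ coefficients. Given the cells, each coefficient is an average of $\lceil\sqrt n\rceil-\nu$ bounded i.i.d. terms. The total sampling error is therefore $O_p(\nu n^{-1/4})$, and $\sup_\beta|\hat\tau(\beta)-\tau(\beta)|=o_p(1)$. Together with Steps 2 and 3, this yields

$$\{1-o_p(1)\}\mathcal L_n(\hat\beta)\le\hat{\mathcal L}(\hat\beta)\le\hat{\mathcal L}(\bar\beta)\le\{1+o_p(1)\}\mathcal L_n^*.\tag{17}$$

Averaging over the folds proves the claim about length.

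**Step 5 (coverage).** By passing to subsequences, we may assume that $\sqrt n\rho_n$ either diverges or stays bounded.

Suppose it diverges. Lemma 5(a) gives $\sqrt n\,\bar b^\pm\to\infty$ in probability. By Eq. (16), each inflated allowance exceeds the bias in its direction by at least $\gamma\bar b^\pm/(2\hat D)$, with probability tending to one. Since $S_n=O_p(n^{-1/2})$, both error probabilities tend to zero.

Suppose it stays bounded. The functions $b^\pm$ are convex in $\beta$. By Eq. (4), the second derivative of $\tau(\beta)$ along a direction of unit seminorm is at least $\tau_*^2/\tau^3(\beta)$. So for some constant $C_1>0$,

$$\mathcal L_n^*\le\mathcal L_n\Big(\frac{\hat\beta+\beta_n}2\Big)\le\frac{\mathcal L_n(\hat\beta)+\mathcal L_n(\beta_n)}2-\frac{C_1}{\sqrt n}\|\hat\beta-\beta_n\|_\sigma^2.$$

Eq. (17) and $\mathcal L_n^*=O(n^{-1/2})$ now imply $\|\hat\beta-\beta_n\|_\sigma=o_p(1)$ in every fold. Hence $\bar\tau=\tau(\beta_n)+o_p(1)$, and Lemma 4 gives $\sqrt nS_n/\bar\tau\xrightarrow{\mathcal D}\mathcal N(0,1)$. By Eq. (16), the allowances cover the bias with probability tending to one. Each tail thus has probability at most $\alpha+o(1)$. ∎

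## E PROOF OF THM. 3(ii)

Fix $\varsigma\in(0,1)$. Constants $C$ do not depend on $\varsigma$ or $n$, while $O(\cdot)$ and $o(\cdot)$ terms may depend on $\varsigma$. Inner products and unlabelled norms are in $L_2(P)$. We identify a quadratic form with its symmetric matrix.

**Step 1 (reduction to finitely many cells).** Partition the range of $Z$, up to a null set, into finitely many cells of positive probability. We require that $\theta$ varies by at most $\varsigma$ on each cell, and that each cell is of one of two types.

- On an *inactive* cell, $\sigma<\varsigma$.
- On an *active* cell, $\sigma\ge\varsigma$, and each $W_k=p_k/(\sigma^2u_k)$ varies by a factor of at most $1+\varsigma$.

This partition does not depend on $n$. Let $\mathcal B$ be the finite-dimensional space of those $\beta$ that vanish on inactive cells and have $\beta_kp_k$ constant on each active cell.

Let $\mathcal G$ be the set of cellwise constant, positive semidefinite $5\times5$ matrix functions $\Gamma$ such that $\mathbb E\Gamma_{jj}\le\epsilon_j^2$ and row $r$ vanishes on inactive cells. This set is compact and convex.

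For $\beta\in\mathcal B$, replace $G_\pi$ and $G_\eta$ by their cell averages. By Lemma 5(c), this changes $b^\pm(\beta)$ by at most $C\varsigma\rho_n$. Eq. (8) becomes a finite semidefinite program, which is strictly feasible for large $t$. Strong duality gives

$$b^\pm(\beta)\le\max_{\Gamma\in\mathcal G}\ \pm\mathbb E\operatorname{tr}(Q_\beta\Gamma)+C\varsigma\rho_n.\tag{18}$$

The restriction on row $r$ costs nothing, since that row does not enter the objective on inactive cells.

**Step 2 (a least favourable pair).** Let $\mathcal S$ be the ball of radius $q/\sqrt n$ in the span of $\{\phi_\beta:\beta\in\mathcal B\}$. Then $q\tau(\beta)/\sqrt n=\max_{s\in\mathcal S}\langle\phi_\beta,s\rangle$ for $\beta\in\mathcal B$. Writing $\Xi=(\Gamma^+-\Gamma^-)/2$, Eq. (18) gives

$$\mathcal L_n^*-C\varsigma\rho_n\le\inf_{\beta\in\mathcal B}\ \max_{\Gamma^\pm\in\mathcal G,\ s\in\mathcal S}\big\{D^{-1}\mathbb E\operatorname{tr}(Q_\beta\Xi)+\langle\phi_\beta,s\rangle\big\}.$$

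The expression in braces is continuous, affine in $\beta$, and affine in $(\Gamma^\pm,s)$. The latter ranges over a compact convex set, so the minimax theorem (Sion, 1958) allows us to exchange the infimum and the maximum. Hence one choice of $(\Gamma^\pm,s)$ makes the expression at least $\mathcal L_n^*-C\varsigma\rho_n$ for every $\beta\in\mathcal B$.

By Eq. (11), $s=x\phi_*+(K-r)\sum_ks_k(Z)R_k$ for a number $x$ and functions $s_k$. Put $\chi_k=\sigma^2u_ks_k$. By Eq. (12), the part of the expression that is linear in $\beta$ equals

$$D^{-1}\sum_k\mathbb E[\beta_kp_k(\Xi_{rk}-\chi_k)].$$

It is bounded below on a linear space, so it vanishes. Thus $\Xi_{rk}$ is the cell average of $\chi_k$ on each active cell. With the convention $0/0=0$, define

$$\tilde s=x\phi_*+(K-r)\sum_k\frac{\Xi_{rk}R_k}{\sigma^2u_k}.$$

Jensen's inequality on each active cell gives

$$\|\tilde s\|^2=x^2\tau_*^2+\sum_k\mathbb E[\mathbb I_{\rm active}W_k\Xi_{rk}^2]\le(1+\varsigma)\|s\|^2.\tag{19}$$

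Next, $\langle\phi_0,s-\tilde s\rangle=D^{-1}\sum_k\mathbb E[c_kp_k(\chi_k-\Xi_{rk})]$. On an active cell, $c_kp_k$ varies by at most $C\varsigma$ and $\chi_k-\Xi_{rk}$ has mean zero. On an inactive cell, $\Xi_{rk}=0$ and $|\chi_k|\le\varsigma\sigma|s_k|$. Therefore

$$|\langle\phi_0,s-\tilde s\rangle|\le C\varsigma\sum_k\mathbb E[\sigma|s_k|]\le C\varsigma n^{-1/2}.$$

Take $\beta=0$, and divide $\Gamma^\pm$ and $x$ by $1+\varsigma$, keeping their names. Since $\mathcal L_n^*\asymp\rho_n$, we obtain

$$\mathbb E\Gamma^\pm_{jj}\le\frac{\epsilon_j^2}{1+\varsigma},\qquad n\|\tilde s\|^2\le\frac{q^2}{1+\varsigma},\qquad \frac{\mathbb E\operatorname{tr}(Q_0\Xi)}D+\langle\phi_0,\tilde s\rangle\ge(1-C\varsigma)\mathcal L_n^*.\tag{20}$$

The cells are fixed, so $\|\Gamma^\pm_{jj}\|_\infty=O(\epsilon_j^2)$. For the same reason, Eq. (19) shows that $|x|$, $\|\Xi_{rk}\|_\infty$ and $\|\tilde s\|_\infty$ are $O(n^{-1/2})$.

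**Step 3 (laws that satisfy the assumptions).** Since $Z$ has no atoms, its range splits into $n^6$ pieces of equal probability. Give each piece an independent uniform sign vector in $\{-1,1\}^5$, and let $\xi(z)$ be the vector of the piece containing $z$. For each sign $\pm$, put $\delta(z)=\Gamma^\pm(z)^{1/2}\xi(z)$. Then $\|\delta_j\|_\infty=O(\epsilon_j)$, and $\delta_r=0$ on inactive cells. Split $\phi_*=\varphi_1+\varphi_2+\varphi_3$, where

$$\varphi_1=\frac{rm}D,\qquad\varphi_2=\frac{(K-r)m}D,\qquad\varphi_3=\frac rD\sum_kc_kR_k.$$

Define

$$\frac{dP^\pm_\xi}{dP}=(1\pm x\varphi_1)\Big(1\pm x\varphi_2+\frac{\delta_r(K-r)}{\sigma^2}\Big)\Big(1\pm x\varphi_3+\sum_k\frac{\delta_kR_k}{u_k}\Big).\tag{21}$$

Each factor tends to one uniformly. The three factors are density ratios for $Z$, for $V$ given $Z$, and for $(Y,A,\bar{\mathbf A})$ given $Z$. For large $n$, the law $P'=P^\pm_\xi$ therefore satisfies Eq. (2) and Ass. 2. By Sec. 2, it is compatible with Ass. 1–5.

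Computing $\mathbb E'[K-r\mid Z]$ and $\mathbb E'[R_k\mid Z]$ gives

$$r'-r=\delta_r+O(n^{-1/2}),\qquad p'_k(\theta'_k-\theta_k)=p_k\delta_k+O(n^{-1/2}).$$

Since $p'_k/p_k\to1$ and $n^{-1/2}=o(\epsilon_j)$,

$$\theta'_j-\theta_j=\delta_j+o(\epsilon_j)\quad\text{uniformly in }z\text{ and }\xi.\tag{22}$$

**Step 4 (averaging over the signs).** Let $\bar P^\pm$ be the average of $P^\pm_\xi$ over $\xi$. The vector $\delta(z)$ has mean zero and covariance $\Gamma^\pm(z)$. So the density of $\bar P^\pm$ with respect to $P$ is

$$\bar p^\pm=(1\pm x\varphi_1)\{(1\pm x\varphi_2)(1\pm x\varphi_3)+X^\pm\},\qquad X^\pm=(K-r)\sum_k\frac{\Gamma^\pm_{rk}R_k}{\sigma^2u_k}.$$

Here $X^\pm\to0$ uniformly. Expanding the product shows that, uniformly,

$$\bar p^\pm\to1,\qquad\bar p^+-\bar p^-=2\tilde s+o(n^{-1/2}).\tag{23}$$

When the $n$ scenes fall in distinct pieces, their sign vectors are independent. On this event, the average of $(P^\pm_\xi)^{\otimes n}$ has the same density as $(\bar P^\pm)^{\otimes n}$. The complement has probability $O(n^{-4})$ under both laws, so their total variation distance is $O(n^{-4})$.

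**Step 5 (separation of the targets).** Consider the quantities $\mathbb E'[KF]$, $\mathbb E'[KH]$, $\mathbb E[Q_0(Z;\delta(Z))]$ and $\mathbb E[\delta_j^2(Z)]$ as functions of $\xi$. Each is a sum of $n^6$ independent terms of size $O(n^{-6})$. Call $\xi$ *good* if all of them are within $n^{-2}$ of their means. By Chebyshev's inequality, $\xi$ is good with probability tending to one.

Supply the nonrandom fits $\hat\theta_\ell=\theta$. By Eqs. (20) and (22), and because $n^{-2}=o(\epsilon_j^2)$, every sequence of good signs gives a strongly admissible sequence.

Eq. (14), applied with these fits and zero weights, reads

$$(\psi'-\psi)\,\mathbb E'[KF]=\mathbb E'[KH]+\mathbb E'[r'p'_\mu(w'-w)(\mu'-\mu)].$$

By Eq. (22), the last term equals $\mathbb E[Q_0(Z;\delta(Z))]+o(\rho_n)$. Uniformly over good signs, we thus have $\psi'=\psi^\pm+o(\rho_n)$, where

$$\psi^\pm=\psi+\frac{T^\pm}{D^\pm},\qquad T^\pm=\bar P^\pm[KH]+\mathbb E\operatorname{tr}(Q_0\Gamma^\pm),\qquad D^\pm=\bar P^\pm[KF].$$

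By Eq. (23), $T^\pm\to0$, $D^\pm\to D$ and $D^+-D^-=O(n^{-1/2})$. Since $KH=D\phi_0$, it also gives

$$T^+-T^-=2D\langle\phi_0,\tilde s\rangle+2\,\mathbb E\operatorname{tr}(Q_0\Xi)+o(n^{-1/2})=O(\rho_n).$$

With Eq. (20), we conclude that

$$\psi^+-\psi^-=\frac{T^+-T^-}D+o(\rho_n)\ge2\{1-C\varsigma-o(1)\}\mathcal L_n^*.\tag{24}$$

**Step 6 (testing).** Suppose $l_n\le(1-\gamma)\mathcal L_n^*$ along a subsequence, for some $\gamma>0$. Choose $\varsigma$ with $C\varsigma<\gamma/2$. Consider the test that decides "$+$" when the midpoint of the interval exceeds $(\psi^++\psi^-)/2$.

Let $n$ be large, the signs good and the length at most $2l_n$. By Eq. (24), an error under $P^-_\xi$ forces $L_n>\psi'$, and an error under $P^+_\xi$ forces $U_n<\psi'$. The assumed guarantees hold along every sequence of good signs, and hence uniformly over them. By Step 4, the two error probabilities under $(\bar P^\pm)^{\otimes n}$ sum to at most $2\alpha+o(1)$.

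By Eq. (20), $\sqrt n\|\tilde s\|\to q_0<q$ along a further subsequence. By Eq. (23), $\bar p^+/\bar p^--1=2\tilde s+o(n^{-1/2})$ uniformly, and this variable is centred under $\bar P^-$. A second order expansion of the logarithm and Lindeberg's theorem show that the log likelihood ratio converges to $\mathcal N(-2q_0^2,4q_0^2)$ under $(\bar P^-)^{\otimes n}$.

The smallest sum of error probabilities is the expectation, under this law, of the minimum of one and the likelihood ratio. It tends to $2\Phi(-q_0)>2\alpha$, which is a contradiction. ∎

## F PROOF OF THM. 2(ii)

Fix $q>0$ and put $\alpha=\Phi(-q)$. For every $\tau_1>\tau$, the interval $\check\psi\pm q\tau_1/\sqrt n$ is valid. Thm. 3(ii) therefore gives $\limsup\sqrt n\,\mathcal L_n^*\le q\tau$.

Choose $\beta_n$ with $\sqrt n\,\mathcal L_n(\beta_n)\le q\tau+o(1)$. Both terms of Eq. (9) are nonnegative, so $\tau(\beta_n)\le\tau+o(1)$. Lemma 5(a) also gives

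$$\limsup\sqrt n\,\epsilon_\mu(\epsilon_\pi+\epsilon_\eta)\le Cq,\qquad\limsup\sqrt n\,\epsilon_r\epsilon_k\|\beta_{n,k}\|_\infty\le Cq,$$

where $C$ does not depend on $q$. If $\kappa_k>0$, then $\limsup\|\beta_{n,k}\|_\infty\le Cq/\min(\kappa_k,1)$. Eq. (4) now yields

$$\tau^2\ge\tau_*^2+\sum_{k:\,\kappa_k>0}\Delta_k-O(q).$$

Letting $q\downarrow0$ proves Eqs. (6) and (7). Attainment follows from part (i). ∎
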